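\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathbb{T}}
\allowdisplaybreaks

\begin{document}

\title{Resonance Limits the Accuracy of Nash Equilibrium Seeking with Bounded Update Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the accuracy of Lie-bracket Nash equilibrium seeking with bounded update rates in quadratic games. We keep a stable Lie-bracket system fixed and vary the rate bound $v$ and the dither frequency $\omega$, with $v$ above a threshold and $\omega\ge v$. Suppose that the frequencies are distinct, have rational ratios, and satisfy a shortest integer relation of length $r$. For generic payoff externalities, the ultimate error has exact order $v/\omega+v^{2-r}$, in the worst case over nearby initial actions and additive payoff constants. A fixed rate bound thus leaves an error that no increase in frequency removes, and the best tuning gives order $\omega^{-(r-2)/(r-1)}$. In generic two-player games, for large $\omega$, this error is carried by exponentially stable periodic solutions whose number grows at least linearly in $\omega$. For Diophantine frequencies the obstruction disappears, and the error has order $v/\omega$ for all externalities.
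\end{abstract}

\section{Introduction}

In a noncooperative game, every payoff depends on decisions that its owner does not control. At a Nash equilibrium, a small change in a player's own action has no first-order effect on that player's payoff. It usually does have such an effect on the payoffs of the others. These \textit{externalities} distinguish a game from the optimization of a common objective.

\textit{Extremum seeking} (ES) lets players approach an equilibrium by measuring only their own payoffs. Frihauf, Krsti\'c and Ba\c{s}ar \cite{FKB} obtained Nash equilibrium seeking (NES) with additive sinusoidal dithers, and D\"urr et al.\ \cite{DSEJ} analyzed multi-agent ES through Lie brackets. Scheinker and Krsti\'c \cite{SK} placed the measured signal in the phase of the dither, which makes the update rate known in advance. Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar \cite{ROKB} applied this law to diagonally dominant quadratic games. For distinct, rationally related frequencies of size $\omega$, they state local convergence with a residual $\mathcal O(1/\omega)$, a symbol that they explain as a quantity tending to zero.

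With the gains held fixed, as in \cite{ROKB}, the rate bound grows like $\sqrt\omega$. The dither alone then causes an error of order $\omega^{-1/2}$, so the estimate cannot hold in the usual sense of the symbol. The substantive question is whether retuning can achieve it. In particular, can the players keep both their rate bound and their speed of convergence, and gain accuracy by dithering faster?

Earlier work does not settle this. Quantitative upper bounds for ES are given in \cite{ZF}, and global practical stability is studied in \cite{AP}. For the bounded law, Ratto et al.\ \cite{RWKBS} use finite-horizon estimates of order $\omega^{-1/2}$ and show that a hierarchy of time scales leads to a Stackelberg equilibrium. Excluding short integer relations among the frequencies is a familiar way to suppress unwanted terms \cite{FKB,GE}. Closest in spirit are Lauand and Meyn \cite{LM}, who use Poisson's equation and rationally independent frequencies to eliminate a bias term in quasi-stochastic approximation. Their probing phases run independently of the state. Under a fixed rate bound, by contrast, each player distorts the phases of the others by an amount that does not vanish as $\omega\to\infty$.

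In this paper, we fix a stable Lie-bracket system and let the rate bound $v$ and the frequency $\omega$ range over $v_0\le v\le\omega$. The threshold $v_0$ depends on the game, the Lie-bracket gains and the frequency ratios. We prove three results.
\begin{enumerate}
\item For every vector of distinct rational frequency ratios and generic externalities, the worst-case ultimate error has exact order $v/\omega+v^{2-r}$, where $r\ge3$ is the length of the shortest integer relation (Theorem~\ref{thm:rational}). The worst case is taken over nearby initial actions and additive payoff constants. No tuning in this range attains $1/\omega$.
\item In generic two-player games, for all payoff constants and all $\omega\ge v^{2r-1}$, at least a constant times $\omega v^{-r}$ exponentially stable periodic solutions stay at distance of order $v^{2-r}$ from the equilibrium (Theorem~\ref{thm:stable}).
\item For Diophantine frequency ratios, the error has exact order $v/\omega$ (Theorem~\ref{thm:dioph}). Accuracy $1/\omega$ is thus attainable under a fixed rate bound, once the rationality assumption of \cite{ROKB} is abandoned.
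\end{enumerate}
All three use the observation that the Nash conditions make the flow of the dither phases preserve volume. The lower bound also uses a family of games in which this flow reduces to Kepler's equation.

Sections~\ref{sec2} and~\ref{sec3} describe the games and the update law. Section~\ref{sec4} computes the resonant terms, and Section~\ref{sec5} contains the theorems and their proofs. Section~\ref{sec6} treats two examples, including the oligopoly of \cite{ROKB}, and Section~\ref{sec7} concludes. The Appendix states the result from Kolmogorov--Arnold--Moser (KAM) theory that we use.

\section{Problem Formulation}\label{sec2}

Each of $N\ge2$ players chooses $\theta_i\in\mathbb R$ and wishes to maximize
\begin{equation}
J_i(\theta)=\tfrac12\theta^\top H^i\theta+(h^i)^\top\theta+c^i,
\end{equation}
where $H^i$ is symmetric. Let $H$ be the matrix whose $i$th row is the $i$th row of $H^i$, and fix gains $\kappa_i>0$.

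\begin{assum}\label{as:game}
We have $H^i_{ii}<0$ for all $i$, and $\A=\operatorname{diag}(\kappa_1,\dots,\kappa_N)H$ is Hurwitz.
\end{assum}

By Gershgorin's theorem, this covers the diagonally dominant games of \cite{ROKB} for all gains. The Nash equilibrium is unique, and \textit{we place the origin at it}. Then $h^i_i=0$, and the numbers $h^i_j=\partial_jJ_i(0)$, $j\ne i$, are the externalities. Neither they nor the constants $\mathbf c=(c^1,\dots,c^N)$ affect any best response.

\section{Nash Equilibrium Seeking under a Rate Bound}\label{sec3}

The law of \cite{ROKB} is $\dot\theta_i=\sqrt{\alpha_i\omega_i}\cos(\omega_it-k_iJ_i(\theta))$. Its Lie-bracket system is $\dot\theta=\A\theta$, with $\kappa_i=\alpha_ik_i/2$. We keep this system fixed, put $\omega_i=a_i\omega$, and call the rate bound $v=\sqrt{\alpha_i\omega_i}$. The law becomes
\begin{equation}\label{law}
\dot\theta_i=v\cos\big(a_i\omega t-k_iJ_i(\theta)\big),\qquad k_i=\frac{2\kappa_ia_i\omega}{v^2}.
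\end{equation}
Unequal bounds $\nu_iv$, with fixed $\nu_i>0$, reduce to (\ref{law}) when $\theta_i$ is measured in units of $\nu_i$. This replaces $\A$ by a similar matrix. The tuning of \cite{ROKB} corresponds to $v=\sqrt\omega$ and $\nu_i=\sqrt{\alpha_ia_i}$.

For $n\in\mathbb Z^N$, write $|n|=\sum_j|n_j|$. We consider two alternative assumptions on the positive vector $a$.

\begin{assum}[Rational frequencies]\label{as:rat}
The $a_i$ are distinct integers.
\end{assum}

\begin{assum}[Diophantine frequencies]\label{as:dio}
There are $d_1,d_2>0$ such that $|n\cdot a|\ge d_1|n|^{-d_2}$ for all $n\in\mathbb Z^N\setminus\{0\}$.
\end{assum}

After rescaling $\omega$, the first is the assumption of \cite{ROKB}. The second holds for almost every $a$, and for $a=(\sqrt2,1)$. Under Assumption~\ref{as:rat}, the \textit{resonance order} is
\begin{equation}
r=\min\{|n|:\ n\in\mathbb Z^N\setminus\{0\},\ n\cdot a=0\},\qquad 3\le r<\infty .
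\end{equation}
We measure accuracy by
\begin{equation}
\E_{\mathbf c}(v,\omega)=\sup_{\|\theta(0)\|\le1}\ \limsup_{t\to\infty}\|\theta(t)\|,\qquad
\E(v,\omega)=\sup_{\mathbf c}\E_{\mathbf c}(v,\omega).
\end{equation}
The second supremum reflects that the players do not know their equilibrium payoffs. It is equivalent to allowing arbitrary initial dither phases.

Throughout, $C$, $\gamma$, $\rho$, $\lambda$ and $v_0$ denote positive constants, which may change between occurrences. They and the constants in $O(\cdot)$ depend only on $H^i$, $h^i$, $\kappa_i$ and $a$.

\section{Phase Dynamics and Resonant Terms}\label{sec4}

Set $\mu=1/v$, $\epsilon=v/\omega$, $\tau=\omega t$ and $\phi_i=a_i\tau-k_iJ_i(\theta)$. With primes denoting $d/d\tau$ and the cosine acting entrywise, (\ref{law}) gives
\begin{equation}\label{sys}
\theta'=\epsilon\cos\phi,\qquad \phi'=a-\mu G(\theta)\cos\phi,\qquad G_{ij}(\theta)=2\kappa_ia_i\,\partial_jJ_i(\theta).
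\end{equation}
We regard $\phi$ as a point of $\T^N=\mathbb R^N/2\pi\mathbb Z^N$. Write $G(\theta)=G^0+G^1(\theta)$, with $G^1$ linear. Then
\begin{equation}\label{diag}
G^0_{ii}=0,\qquad G^1_{ii}(\theta)=2a_i(\A\theta)_i,
\end{equation}
and the off-diagonal entries of $G^0$ are the externalities, up to positive factors.

System (\ref{sys}) does not involve $\mathbf c$, and it conserves each $\phi_i-a_i\tau+k_iJ_i(\theta)$. Hence its solution starting at $(y,\psi)$ solves (\ref{law}) whenever
\begin{equation}\label{match}
\psi_i+k_iJ_i(y)\in2\pi\mathbb Z\quad\text{for all }i.
\end{equation}
This can always be arranged by the choice of $\mathbf c$.

Define the operators $L_0=a\cdot\nabla_\phi$ and $L_1=(G^0\cos\phi)\cdot\nabla_\phi$. By (\ref{diag}), the field $G^0\cos\phi$ has zero divergence. Therefore \textit{every function in the range of $L_1$ has zero mean on $\T^N$}.

Assumptions~\ref{as:game} and~\ref{as:rat} are in force for the rest of this section. Say that $e^{\ii n\cdot\phi}$ has degree $|n|$. The operator $L_0$ is invertible on trigonometric polynomials with zero mean and degree below $r$, and $L_1$ raises the degree by at most one. We may therefore define
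\begin{gather*}
F^0=e^{\ii\phi}=(e^{\ii\phi_1},\dots,e^{\ii\phi_N})^\top,\qquad F^{l+1}=L_1L_0^{-1}F^l\quad(0\le l\le r-2),\\
F=F^{r-1},\qquad U=\sum_{l=0}^{r-2}\mu^lL_0^{-1}F^l .
\end{gather*}
The sum telescopes to give
\begin{equation}\label{corr}
(L_0-\mu L_1)U=e^{\ii\phi}-\mu^{r-1}F .
\end{equation}
Consequently, along every solution of (\ref{sys}),
\begin{equation}\label{ident}
e^{\ii\phi}=\frac{d}{d\tau}U(\phi)+\mu^{r-1}F(\phi)+\mu\,DU(\phi)\,G^1(\theta)\cos\phi .
\end{equation}

Let $\bar F(\psi)$ be the mean of $F(\psi+a\tau)$ over $0\le\tau\le2\pi$. Only modes with $n\cdot a=0$ and $|n|=r$ survive in this mean. Since
\[
L_1L_0^{-1}e^{\ii n\cdot\phi}=\frac{n^\top G^0\cos\phi}{n\cdot a}\,e^{\ii n\cdot\phi},
\]
we obtain
\begin{equation}\label{paths}
\bar F_j(\psi)=\sum_{\substack{n\cdot a=0,\ |n|=r\\ n_j\ge1}}\Gamma_j(n)e^{\ii n\cdot\psi},\qquad
\Gamma_j(n)=\sum\ \prod_{l=1}^{r-1}\frac{\big((n^l)^\top G^0\big)_{j_l}}{2\,n^l\cdot a}.
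\end{equation}
The last sum runs over the lattice paths $e_j=n^1,n^2,\dots,n^r=n$ with $n^{l+1}=n^l\pm e_{j_l}$ and $|n^l|=l$.

Put $f=\operatorname{Re}\bar F$. We call the game \textit{nondegenerate} if some $\Gamma_j(n)$ is nonzero. The coefficients are real, and $n$ and $-n$ never occur in the same sum, so this is equivalent to $f\not\equiv0$. The terms of $\Gamma_j(n)$ have mixed signs, and the next lemma rules out their identical cancellation.

\begin{lemma}\label{lem:generic}
Each $\Gamma_j(n)$ in (\ref{paths}) is a nonzero polynomial in the externalities. Hence the game is nondegenerate for all externalities outside a proper algebraic set.

If $N=2$ and $a=(p,q)$ with $p,q$ coprime, then $r=p+q$. Put $b_1=2\kappa_2h^2_1$ and $b_2=2\kappa_1h^1_2$. When $b_1b_2\ne0$,
\begin{equation}\label{twoF}
\bar F(\psi)=\Gamma\begin{bmatrix}e^{\ii(q\psi_1-p\psi_2)}/b_1\\ e^{-\ii(q\psi_1-p\psi_2)}/b_2\end{bmatrix},\qquad
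\Gamma=\frac{2(qb_1/2)^q(pb_2/2)^p}{q!\,p!}.
\end{equation}
\end{lemma}

\begin{proof}
We may take $j=1$. Choose nonzero numbers $\beta_1,\dots,\beta_N$. Let $G^0_{l1}=\beta_1a_l$ and $G^0_{1l}=\beta_la_l$ for $l\ge2$, with all other entries zero. For $\epsilon=0$ and $\theta=0$, system (\ref{sys}) reads
\[
\phi_1'=a_1-\mu\sum_{l\ge2}\beta_la_l\cos\phi_l,\qquad \phi_l'=a_l(1-\mu\beta_1\cos\phi_1)\quad(l\ge2).
\]
Let $\mu$ be small and $\phi(0)=\psi$. Introduce a new time $s$ and an angle $X$ by
\[
ds=(1-\mu\beta_1\cos\phi_1)\,d\tau,\qquad X=\phi_1-\mu\beta_1\sin\phi_1 .
\]
The second relation is Kepler's equation. Since $dX/ds=\phi_1'$, the solution is
\[
\phi_l=\psi_l+a_ls\quad(l\ge2),\qquad X=\chi+a_1s-\mu\sum_{l\ge2}\beta_l\sin\phi_l,
\]
with a constant $\chi=\psi_1+O(\mu)$. The orbit thus closes at $s=2\pi$. Let $T$ be the corresponding value of $\tau$.

Write $\B_m$ for the Bessel function of the first kind of order $m$. We use the classical expansions \cite{Watson}
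\[
\frac{d\tau}{ds}=\frac{d\phi_1}{dX}=\sum_{m\in\mathbb Z}\B_m(m\mu\beta_1)e^{\ii mX},\qquad
e^{-\ii x\sin\varphi}=\sum_{m\in\mathbb Z}\B_{-m}(x)e^{\ii m\varphi}.
\]
Integration over $s$ yields
\[
\frac{T}{2\pi}=\sum_{n\cdot a=0}\B_{n_1}(n_1\mu\beta_1)\,e^{\ii n_1\chi}\prod_{l\ge2}\B_{-n_l}(n_1\mu\beta_l)\,e^{\ii n_l\psi_l}.
\]
Because $|\B_m(x)|\le|x/2|^{|m|}/|m|!$, the term indexed by $n$ has modulus at most $(eN\mu\max_l|\beta_l|/2)^{|n|}$. Terms with $n_1=0$ and $n\ne0$ vanish. Pairing $n$ with $-n$ and keeping leading powers, we find
\[
\frac{T}{2\pi}-1=\mu^r\sum_{\substack{n\cdot a=0,\ |n|=r\\ n_1\ge1}}g_n\cos(n\cdot\psi)+O(\mu^{r+1}),\qquad
g_n=\pm2\prod_{l=1}^N\frac{(n_1\beta_l/2)^{|n_l|}}{|n_l|!}.
\]
The sign is $+$ when $n_l\le0$ for all $l\ge2$.

On the other hand, $T-2\pi=\mu\beta_1\int_0^T\cos\phi_1\,d\tau$. Integrate (\ref{ident}) over the closed orbit, using $\phi=\psi+a\tau+O(\mu)$ and $T=2\pi+O(\mu)$. This gives $T/2\pi-1=\mu^r\beta_1f_1(\psi)+O(\mu^{r+1})$. Comparing the two expansions, we get $\beta_1\Gamma_1(n)=g_n\ne0$.

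For $N=2$, every $G^0$ with $b_1b_2\ne0$ has the chosen form, with $\beta_1=b_1$ and $\beta_2=pb_2/q$. Taking $n=(q,-p)$ gives the first entry of (\ref{twoF}). Exchanging the players gives the second.
\end{proof}

We next construct exact periodic solutions. Angle brackets denote the mean over $0\le\tau\le2\pi$.

\begin{lemma}\label{lem:periodic}
For small $\epsilon,\mu>0$ and every $\psi\in\T^N$, there is exactly one $y=Y(\psi)$ in the unit ball such that the solution of (\ref{sys}) starting at $(y,\psi)$ is $2\pi$-periodic. The map $Y$ is analytic, and
\begin{equation}\label{Y}
Y(\psi)=-\mu^{r-2}\A^{-1}f(\psi)+O(\mu^{r-1}+\epsilon)
\end{equation}
in $C^1(\T^N)$. Along this solution,
\begin{equation}\label{sin}
\langle\sin\phi\rangle=\mu^{r-1}\operatorname{Im}\bar F(\psi)+O(\mu^r+\epsilon).
\end{equation}
\end{lemma}

\begin{proof}
Allow $(\epsilon,\mu)$ to vary in a neighborhood of $0\in\mathbb R^2$. For the solution starting at $(y,\psi)$, set
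\[
\Delta(y,\psi)=\mu^{-1}\langle\cos\phi\rangle .
\]
The mean vanishes at $\mu=0$, so $\Delta$ is analytic in $(y,\psi,\epsilon,\mu)$. At $\epsilon=0$,
\[
\phi_i=\psi_i+a_i\tau-\mu\sum_jG_{ij}(y)\frac{\sin(\psi_j+a_j\tau)-\sin\psi_j}{a_j}+O(\mu^2).
\]
Since the $a_j$ are distinct, $\langle\cos\phi_i\rangle=\mu G_{ii}(y)/(2a_i)+O(\mu^2)$. Thus $\Delta=\A y$ at $\epsilon=\mu=0$.

For small parameters, $y\mapsto y-\A^{-1}\Delta$ is a contraction of the unit ball. So $\Delta$ has a unique zero $Y$ there, and $Y$ is analytic in $(\psi,\epsilon,\mu)$ by the implicit function theorem. For $\epsilon,\mu>0$, the equation $\Delta=0$ is equivalent to $\theta(2\pi)=y$. The conserved quantities then give $\phi(2\pi)=\psi+2\pi a$. This closing relation extends to $\epsilon=0$ by continuity.

Now take $\epsilon=0$ and average (\ref{ident}) over the closed orbit. We have $\phi=\psi+a\tau+O(\mu)$ and $DU=\operatorname{diag}(e^{\ii\phi_j}/a_j)+O(\mu)$. With (\ref{diag}), this gives
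\[
\langle e^{\ii\phi}\rangle=\mu^{r-1}\bar F(\psi)+\mu\A Y+O(\mu^r+\mu^2\|Y\|).
\]
The real part of the left side is zero, which gives (\ref{Y}) for $\epsilon=0$. The imaginary part then gives (\ref{sin}) for $\epsilon=0$. Taylor's formula in $(\epsilon,\mu)$, whose remainders are smooth in $\psi$, extends both estimates to $\epsilon>0$ and justifies differentiating (\ref{Y}).
\end{proof}

\section{Stability and Accuracy Analysis}\label{sec5}

The next lemma supplies the upper bounds for both kinds of frequencies. Let $u^0(\phi)=(\sin\phi_i/a_i)_{i=1}^N$.

\begin{lemma}\label{lem:lyap}
Let Assumption~\ref{as:game} hold, and let the $a_i$ be distinct and positive.
\begin{itemize}
\item[(i)] For $v\ge v_0$ and $\omega>0$, every solution of (\ref{law}) satisfies
\[
\limsup_{t\to\infty}\|\theta(t)\|\ge\min\{1,\epsilon/(2a_1)\}.
\]
\item[(ii)] Suppose that, for small $\mu$, there are maps $u^\mu:\T^N\to\mathbb R^N$ with $u^\mu\to u^0$ in $C^1$ as $\mu\to0$ and
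\[
(L_0-\mu L_1)u^\mu=\cos\phi-\mu e^\mu(\phi),\qquad \delta_\mu:=\sup\|e^\mu\|\to0 .
\]
Then, for $v_0\le v\le\omega$ and $\|\theta(0)\|\le\rho v$,
\begin{equation}\label{upper}
\|\theta(t)\|\le Ce^{-\lambda t}\|\theta(0)\|+C(\epsilon+\delta_\mu),\qquad t\ge0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) If the upper limit is below one and $\mu$ is small, then eventually $a_1/2\le\phi_1'\le2a_1$. Each time $\phi_1$ crosses $[-\pi/2,\pi/2]$ modulo $2\pi$, the action $\theta_1$ increases by $\epsilon\int(\cos\phi_1/\phi_1')\,d\phi_1\ge\epsilon/a_1$. The claim follows.

(ii) Put $z=\theta-\epsilon u^\mu(\phi)$. Since $\epsilon\mu\omega=1$, system (\ref{sys}) gives
\[
\dot z=B^\mu(\phi)\theta+e^\mu(\phi),\qquad B^\mu(\phi)\theta:=Du^\mu(\phi)\,G^1(\theta)\cos\phi .
\]
The matrices $B^\mu$ converge uniformly to $B^0$, where
\[
(B^0\theta)_i=a_i^{-1}\sum_jG^1_{ij}(\theta)\cos\phi_i\cos\phi_j .
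\]
By (\ref{diag}), $B^0-\A$ is a combination of $\cos2\phi_i$ and $\cos(\phi_i\pm\phi_j)$, $i\ne j$. As the $a_i$ are distinct, it equals $L_0S$ for a matrix $S$ of trigonometric polynomials.

Set $w=(I-\epsilon\mu S(\phi))z$. Then
\[
\dot w=(I-\epsilon\mu S)(B^\mu\theta+e^\mu)-(B^0-\A)z+\mu\big((G(\theta)\cos\phi)\cdot\nabla S\big)z .
\]
For $\epsilon\le1$ and small $\mu$, it follows that
\[
\|\dot w-\A w\|\le C\big(\mu+\sup\|B^\mu-B^0\|+\mu\|\theta\|\big)\|w\|+C(\epsilon+\delta_\mu).
\]
Let $P>0$ solve $P\A+\A^\top P=-I$, and put $V=w^\top Pw$. There is $\rho_1>0$ such that, for small $\mu$ and as long as $\mu\|\theta\|\le\rho_1$,
\[
\dot V\le-\tfrac12\|w\|^2+C(\epsilon+\delta_\mu)\|w\|\le-2\lambda V+C(\epsilon+\delta_\mu)^2 .
\]
The comparison lemma gives (\ref{upper}) on that time interval. If $\rho$ is small and $v_0$ is large, the right side of (\ref{upper}) stays below $\rho_1v/2$. The interval is therefore $[0,\infty)$.
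\end{proof}

\begin{theorem}[Rational frequencies]\label{thm:rational}
Let Assumptions~\ref{as:game} and~\ref{as:rat} hold. For $v_0\le v\le\omega$, every solution of (\ref{law}) with $\|\theta(0)\|\le\rho v$ satisfies
\begin{equation}\label{main1}
\|\theta(t)\|\le Ce^{-\lambda t}\|\theta(0)\|+C\Big(\frac v\omega+\frac1{v^{r-2}}\Big),\qquad t\ge0 .
\end{equation}
If the game is nondegenerate, then throughout the same range
\begin{equation}\label{main2}
\gamma\Big(\frac v\omega+\frac1{v^{r-2}}\Big)\le\E(v,\omega)\le C\Big(\frac v\omega+\frac1{v^{r-2}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{corr}), Lemma~\ref{lem:lyap}(ii) applies with $u^\mu=\operatorname{Re}U$ and $e^\mu=\mu^{r-2}\operatorname{Re}F$. This proves (\ref{main1}). Taking $\rho v_0\ge1$ gives the upper bound in (\ref{main2}).

Suppose that $f\not\equiv0$. By (\ref{Y}), there are a nonempty open set $\Omega\subset\T^N$ and $\gamma_1>0$ such that
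\begin{equation}\label{far}
\|Y(\psi)\|\ge\gamma_1\mu^{r-2}\quad\text{whenever }\psi\in\Omega,\ v\ge v_0,\ \epsilon\le\gamma_1\mu^{r-2}.
\end{equation}
If $\epsilon\le\gamma_1\mu^{r-2}$, pick $\psi\in\Omega$ and choose $\mathbf c$ to satisfy (\ref{match}) with $y=Y(\psi)$. The law then has a periodic solution through $Y(\psi)$, so $\E\ge\gamma_1\mu^{r-2}\ge\gamma(\epsilon+\mu^{r-2})$. If $\epsilon>\gamma_1\mu^{r-2}$, Lemma~\ref{lem:lyap}(i) gives the same conclusion.
\end{proof}

If all externalities vanish, as they do for a common payoff, then $F=0$ and the term $v^{2-r}$ is absent. The obstruction is therefore specific to games.

The theorem also describes a trade-off with speed. Multiplying every $\kappa_i$ by $s$ is equivalent to rescaling time and replacing $(v,\omega)$ by $(v/s,\omega/s)$. For a nondegenerate game and $v/s\ge v_0$, accuracy $\delta$ thus forces $s\le Cv\delta^{1/(r-2)}$, however large $\omega\ge v$ is.

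The next result gives the best exponent. It also shows that $\mathbf c$ need not be chosen anew for each tuning.

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:game} and~\ref{as:rat}, let the game be nondegenerate. For large $\omega$,
\[
\gamma\,\omega^{-\frac{r-2}{r-1}}\le\inf_{v_0\le v\le\omega}\E(v,\omega)\le C\,\omega^{-\frac{r-2}{r-1}},
\]
and $v=\omega^{1/(r-1)}$ attains this order. Moreover, let $(v_m,\omega_m)_{m\ge1}$ be any sequence with $v_0\le v_m\le\omega_m$. For all $\mathbf c$ in a dense $G_\delta$ subset of $\mathbb R^N$,
\[
\limsup_{m\to\infty}\ \frac{\E_{\mathbf c}(v_m,\omega_m)}{v_m/\omega_m+v_m^{2-r}}>0 .
\]
\end{corollary}

\begin{proof}
The first claim follows by balancing the two terms in (\ref{main2}).

For the second, Lemma~\ref{lem:lyap}(i) suffices unless $\mu^{r-2}/\epsilon\to\infty$ along the sequence. In that case (\ref{far}) applies for large $m$, and $k_i=2\kappa_ia_i\mu/\epsilon\to\infty$. Define
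\begin{equation}\label{Xi}
\Xi_i(\psi)=\psi_i+k_iJ_i(Y(\psi)),
\end{equation}
for now with $\mathbf c=0$. The induced map of $\T^N$ has degree one. Hence the analytic function $\det D\Xi$ is not identically zero, and $\Xi(\Omega)$ has nonempty interior.

Consider the set of $\mathbf c$ for which (\ref{match}) holds with some $\psi\in\Omega$ and $y=Y(\psi)$. Its interior $\mathcal C_m$ is nonempty and has period $2\pi/k_i$ in the $i$th coordinate. These periods tend to zero, so $\bigcup_{m\ge m_0}\mathcal C_m$ is open and dense for every large $m_0$. By Baire's theorem, the points that lie in infinitely many $\mathcal C_m$ form a dense $G_\delta$ set. At such a point, (\ref{far}) gives $\E_{\mathbf c}\ge\gamma_1\mu^{r-2}$ infinitely often.
\end{proof}

For two players we can say more. Under two further generic conditions, the error occurs for every $\mathbf c$ and attracts open sets of initial actions.

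\begin{theorem}[Stable periodic solutions away from equilibrium]\label{thm:stable}
Let $N=2$, let Assumption~\ref{as:game} hold, and let $a=(p,q)$ with $p\ne q$ coprime. With $b_1,b_2$ as in Lemma~\ref{lem:generic}, suppose that $b_1b_2\ne0$ and that
\[
S_1=\A_{11}-\A_{22}+\A_{12}\frac{b_1}{b_2}-\A_{21}\frac{b_2}{b_1}\ne0,\qquad S_2=\frac p{b_1^2}-\frac q{b_2^2}\ne0 .
\]
Put $r=p+q$. For all $v\ge v_0$, $\omega\ge v^{2r-1}$ and $\mathbf c\in\mathbb R^2$, the law (\ref{law}) has at least $\gamma\omega v^{-r}$ exponentially stable $2\pi/\omega$-periodic solutions. Each satisfies $\gamma v^{2-r}\le\|\theta(t)\|\le Cv^{2-r}$ for all $t$.
\end{theorem}

\begin{proof}
The hypothesis on $\omega$ means that $\epsilon\le\mu^{2r-2}$. Take $\psi=(\sigma,0)$ and put $d=(1/b_1,1/b_2)^\top$. Equations (\ref{twoF}) and (\ref{Y}) give, in $C^1$ with respect to $\sigma$,
\begin{equation}\label{Ytwo}
Y=-\mu^{r-2}\big(\Gamma\cos(q\sigma)\,\A^{-1}d+O(\mu)\big).
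\end{equation}
Fix a compact interval $\mathcal I$ of positive length on which
\[
\Gamma S_1\sin(q\sigma)>0,\qquad S_2\sin(q\sigma)\cos(q\sigma)>0 .
\]
One of the four open quadrants for $q\sigma$ allows this. For $\sigma\in\mathcal I$, the periodic solution has $\theta=Y+O(\epsilon)$, so it obeys the stated distance bounds.

\textit{Counting.} Define $\Xi$ by (\ref{Xi}), now with the given $\mathbf c$. Put
\[
\xi(\sigma)=q\Xi_1(\sigma,0)-p\Xi_2(\sigma,0)=q\sigma+pq\,\frac\mu\epsilon\,W(Y),\qquad W=2\kappa_1J_1-2\kappa_2J_2 .
\]
We have $\nabla W(0)=(-b_1,b_2)^\top$ and $\nabla W(0)\cdot\A^{-1}d=S_1/\det\A$, where $\det\A>0$. By (\ref{Ytwo}), on $\mathcal I$,
\begin{equation}\label{xi}
\frac{d\xi}{d\sigma}=q+pq^2\omega\mu^r\Big(\frac{\Gamma S_1}{\det\A}\sin(q\sigma)+O(\mu)\Big)\ge\gamma\omega\mu^r .
\end{equation}
Since $\omega\mu^r\ge v^{r-1}$ is large, $\xi(\sigma)\in2\pi\mathbb Z$ at no fewer than $\gamma\omega\mu^r$ points of $\mathcal I$.

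At such a point, coprimality gives $\Xi\equiv a\tau_0$ modulo $2\pi$ for some $\tau_0$. The conserved quantities then show that $\theta(\tau-\tau_0)$ solves (\ref{law}). As $\phi_2'>0$, a periodic solution meets $\phi_2\equiv0$ exactly $q$ times per period. It therefore arises from at most $q$ points of $\mathcal I$, which proves the count.

\textit{Stability.} Fix one of these solutions. The period map of (\ref{law}) from time $\tau_0$ is
\[
\Pi(y)=y+2\pi\epsilon\mu\,\Delta\big(y,\,(a_i\tau_0-k_iJ_i(y))_i\big).
\]
Differentiating $\Delta(Y(\psi),\psi)=0$ gives $\Delta_\psi=-\Delta_y\,DY$. Hence, at the fixed point,
\[
D\Pi-I=2\pi\epsilon\mu\,\Delta_y\Big(I+\frac\mu\epsilon\,DY\,G(Y)\Big).
\]
Here $\det\Delta_y>0$, because $\Delta_y$ is close to $\A$. The last factor has the same determinant as $D\Xi=I+(\mu/\epsilon)G(Y)DY$.

By the uniqueness in Lemma~\ref{lem:periodic}, $\theta(\tau)=Y(\phi(\tau))$ along the orbit. So $\Xi(\phi(\tau))=\Xi(\psi)+a\tau$, and $D\Xi\,\phi'(0)=a$. It follows that
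\[
\phi_2'(0)\det D\Xi=\det\big[\,D\Xi\,e_1,\ a\,\big]=\frac{d\xi}{d\sigma}.
\]
By (\ref{xi}), we conclude that $\det(D\Pi-I)>0$.

In the time $\tau$, the Jacobian of (\ref{law}) is $\mu\operatorname{diag}(\sin\phi)\,G(\theta)$. Thus $D\Pi=I+O(\mu)$, which has positive trace. Liouville's formula, together with (\ref{diag}), (\ref{twoF}), (\ref{sin}) and (\ref{Ytwo}), gives
\begin{align*}
\ln\det D\Pi&=4\pi\mu\Big(\sum_{i=1}^2a_i(\A Y)_i\langle\sin\phi_i\rangle+O(\epsilon)\Big)\\
&=-4\pi\mu^{2r-2}\big(\Gamma^2S_2\sin(q\sigma)\cos(q\sigma)+O(\mu)\big)<0 .
\end{align*}
We have shown that $0<\det D\Pi<1$ and $0<\operatorname{tr}D\Pi<1+\det D\Pi$. Both eigenvalues of $D\Pi$ therefore lie in the open unit disc.
\end{proof}

Finally, the obstruction can be removed by changing only the frequency ratios.

\begin{theorem}[Diophantine frequencies]\label{thm:dioph}
Let Assumptions~\ref{as:game} and~\ref{as:dio} hold. For $v_0\le v\le\omega$, every solution of (\ref{law}) with $\|\theta(0)\|\le\rho v$ satisfies
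\[
\|\theta(t)\|\le Ce^{-\lambda t}\|\theta(0)\|+C\,\frac v\omega,\qquad t\ge0 .
\]
Moreover, $\gamma v/\omega\le\E_{\mathbf c}(v,\omega)\le Cv/\omega$ for every $\mathbf c$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lyap}, it suffices to construct $u^\mu$ with $e^\mu=0$. Apply Theorem~\ref{thm:kam} to the field $Z=-\mu G^0\cos\phi$. For small $\mu$ it gives a constant vector $\zeta$ and a diffeomorphism $\Phi$ with
\begin{equation}\label{conj}
D\Phi(x)\,a=a+\zeta+Z(\Phi(x)).
\end{equation}
As $\mu\to0$, $\Phi$ tends to the identity uniformly on a fixed complex strip, and hence in $C^1(\T^N)$.

We remove $\zeta$ by a conservation law, which is a standard device in KAM theory. The flow of $a+\zeta+Z$ is conjugate to a uniquely ergodic linear flow. Its only invariant probability measure is thus the image of normalized Lebesgue measure under $\Phi$. But the field has zero divergence, so Lebesgue measure is itself invariant. Therefore $\Phi$ preserves Lebesgue measure, and both $Z\circ\Phi$ and $\cos\Phi$ have zero mean. Averaging (\ref{conj}) gives $\zeta=0$.

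Let $\hat u^\mu$ be the zero-mean solution of $L_0\hat u^\mu=\cos\Phi$, obtained by dividing the $n$th Fourier coefficient by $\ii n\cdot a$. The Fourier coefficients of $\cos\Phi(x)-\cos x$ are bounded by $o(1)e^{-\gamma|n|}$ as $\mu\to0$. Assumption~\ref{as:dio} then shows that $\hat u^\mu$ is smooth and tends to $u^0$ in $C^1$.

Set $u^\mu=\hat u^\mu\circ\Phi^{-1}$. Then $u^\mu\to u^0$ in $C^1$, and (\ref{conj}) gives $(L_0-\mu L_1)u^\mu=\cos\phi$.
\end{proof}

\section{Examples}\label{sec6}

The first example has dominant strategies. Let
\[
J_1=-\theta_1^2+\theta_2,\qquad J_2=-\tfrac12\theta_2^2+\theta_1,\qquad \kappa_1=\kappa_2=\tfrac12 .
\]
The Lie-bracket system is decoupled, with $\A=\operatorname{diag}(-1,-\tfrac12)$. For $a=(2,1)$ we have $r=3$, $b_1=b_2=1$, $\Gamma=\tfrac12$, $S_1=-\tfrac12$ and $S_2=1$. The proof of Theorem~\ref{thm:stable} gives stable periodic solutions at
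\[
\theta=\frac{\cos\sigma}{v}\Big(\frac12,\,1\Big)^\top+O(v^{-2}),
\]
with $\sigma$ in a compact subinterval of $(\pi,3\pi/2)$. Both players earn less there than at equilibrium, however large $\omega$ is. For $a=(\sqrt2,1)$, Theorem~\ref{thm:dioph} bounds the error by $Cv/\omega$.

The second example is the four-firm oligopoly of \cite{ROKB}, whose frequencies are proportional to $a=(30,24,44,36)$. There is no relation of length three, but $2\cdot30=24+36$, so $r=4$. For $n=(-2,1,0,1)$, three paths contribute to (\ref{paths}):
\begin{align*}
8\Gamma_2(n)={}&-\frac{(G^0_{21})^2(2G^0_{14}-G^0_{24})}{5184}
+\frac{G^0_{21}(G^0_{14}-G^0_{24})(G^0_{21}+G^0_{41})}{4320}\\
&+\frac{G^0_{24}(G^0_{21}+G^0_{41})^2}{43200}.
\end{align*}
In the notation of \cite{ROKB}, with equilibrium prices $\theta_i^*$, marginal costs $m_i$ and resistances $R_i$, the externalities are $(\theta_i^*-m_i)/(R_iR_j\sum_lR_l^{-1})$. After the change of units in Section~\ref{sec3}, we get $G^0_{ij}=P_iQ_j$ for $i\ne j$. Here $Q_j>0$ and $P_i=k_i(\theta_i^*-m_i)/R_i$, with the gains $k_i$ used in that paper. Its data give $P_1\approx515.3$, $P_2\approx655.8$ and $P_4\approx362.1$. Therefore
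\[
8\Gamma_2(n)\approx(-47.4-33.1+24.0)\,P_2Q_1^2Q_4\ne0 .
\]
The game is nondegenerate, and its worst-case error has order $v/\omega+v^{-2}$. This is $\omega^{-1/2}$ for the tuning $v=\sqrt\omega$ of \cite{ROKB}, and $\omega^{-2/3}$ for the best tuning $v=\omega^{1/3}$. For fixed $v$ it does not tend to zero. These statements are asymptotic and do not concern the single frequency simulated in \cite{ROKB}.

\section{Conclusion}\label{sec7}

For a fixed stable Lie-bracket system and $v_0\le v\le\omega$, the accuracy of bounded-rate NES depends on the arithmetic of the frequencies. Rational ratios and generic externalities give a worst-case error of order $v/\omega+v^{2-r}$. Diophantine ratios give order $v/\omega$.

The results do not cover rate bounds below $v_0$, and we have not estimated this threshold. The constants depend on the frequency ratios, so nearly rational ratios need a separate analysis. It also remains to estimate the basins of the periodic solutions in Theorem~\ref{thm:stable}, and to decide when such solutions are stable for more than two players.

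\appendix
\section{Perturbations of a Diophantine Flow}

The following classical theorem is due to Arnold \cite{Arnold} and Moser \cite{Moser}; see also \cite{Poschel}. For $s>0$, let $\|\cdot\|_s$ be the supremum norm on the complex strip $\max_j|\operatorname{Im}x_j|<s$.

\begin{theorem}\label{thm:kam}
Let $a$ satisfy Assumption~\ref{as:dio}, and let $s,\eta>0$. There is $\delta>0$ with the following property. For every real-analytic vector field $Z$ on $\T^N$ that extends to the strip with $\|Z\|_s\le\delta$, there are $\zeta\in\mathbb R^N$ and a real-analytic diffeomorphism $\Phi$ of $\T^N$ such that $\Phi-\mathrm{id}$ is periodic, $\|\Phi-\mathrm{id}\|_{s/2}\le\eta$, and
\[
D\Phi(x)\,a=a+\zeta+Z(\Phi(x))\quad\text{for all }x\in\T^N .
\]
\end{theorem}

\end{document}
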